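# INDEXABILITY OF MACHINE MAINTENANCE BANDITS IN A MARKOV ENVIRONMENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glazebrook, Ruiz-Hernandez and Kirkbride proved in 2006 that a restless bandit whose active action renews a machine is always indexable, and they expressed its Whittle index through a Gittins index. Their theorem, like its later extension to random restarts, requires an intervention to erase the whole state. We determine what remains true when part of the state is a Markov environment which no repair can reset, and which drives the costs, the wear, and the probability that a repair succeeds. Every machine is indexable if and only if an explicit constant of the environment is at most 1. A weaker condition is necessary and sufficient for the class of ageing machines. When the success probability is constant, it holds in every environment and at every discount factor, so that time-varying costs and finite horizons are covered. For certain repair, a sharp inequality connects the two classes. In all cases the Whittle index solves an equation of Gittins type. The 2006 theorem is the case of a one-state environment and certain repair.

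*Keywords:* Gittins index; indexability; machine maintenance; Markov environment; restless bandit; unreliable repair; Whittle index

2020 Mathematics Subject Classification: Primary 90C40; Secondary 90B25; 60G40

## 1. Introduction

Gittins (1979) showed that projects which stand still when neglected can be scheduled optimally by attaching an index to each. Whittle (1988) proposed a corresponding index for *restless* projects, which keep moving when neglected. It is the charge for service at which serving the project ceases to be worthwhile. The definition makes sense only if the project is *indexable*, meaning that a rise in the charge never turns a passive state into an active one. Niño-Mora (2023a) surveys the many efforts to verify this property.

One of the few general results is Theorem 2 of Glazebrook *et al.* (2006). If the active action returns a machine to a pristine state, then the machine is indexable for every deterioration law, all bounded costs, and every discount factor $\beta$. Its Whittle index is an increasing function of a Gittins index. Akbarzadeh and Mahajan (2022, Proposition 2) extended the indexability statement to restarts from a fixed distribution. They also covered active kernels with nearly identical rows, active and passive kernels that are nearly equal, and all bandits with $\beta<\frac12$. The permitted deviations vanish as $\beta\uparrow1$. Ruiz-Hernández *et al.* (2020) developed an index policy for a model with imperfect interventions.

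A repair does not reset the season, the price of parts, the demand for output, or the time left on a contract. Once such a variable enters the state, the cost of starting afresh is no longer a single number, and the restart argument fails. For example, if the extra variable is a clock, repair is certain, and the machine can stay broken until repaired, the explicit conditions just listed give nothing beyond $\beta=\frac12$. Results with exogenous variables are available for particular models. Duran *et al.* (2022) treated a Markov-modulated queue with abandonments, and several age-of-information models are discussed in Section 3.3.

In this paper we find the exact range of validity of the maintenance theorem in an observed Markov environment, allowing also for repairs that may fail. To each set $H$ of environment states we attach a number $\kappa(H)$ which does not involve the machine. We prove the following.

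- All machines are indexable if and only if $\kappa(H)\le1$ for every $H$.
- All *ageing* machines are indexable if and only if $\kappa(H)\le 1$ for the single set $H$ consisting of all environment states. This class includes every stochastically monotone machine, on any partially ordered space, whose pristine state is least and whose net costs increase with wear. The condition always holds if the probability of successful repair is constant.

To our knowledge, neither characterisation has appeared before.

Section 2 sets out the model and reduces indexability to a bound on marginal work, a notion due to Niño-Mora (2001), (2002). Section 3 contains the main theorem and the index equation. In Section 3.1 we show that ageing is also necessary for an individual machine with a failure state to be indexable in all environments. In Section 3.2 we obtain the sharp trade-off between the memory of the environment and the departure of a machine from ageing. Examples follow in Section 3.3. Our subject is the existence and form of the index, and we make no claim about the performance of the resulting heuristic.

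## 2. Maintenance in a Markov environment and indexability

Indexability concerns one bandit at a time, so we consider a single machine. Kernels act on bounded functions in the usual way, products of functions are pointwise, and 'increasing' is meant in the weak sense. Time is discrete, and the discount factor is $\beta\in(0,1)$.

I. The state is $x=(e,y)\in\Omega=\mathcal E\times Y$, where $\mathcal E$ and $Y$ are countable. Here $e$ describes the environment and $y$ the machine. Both are observed. The pristine state is $0'\in Y$.

II. Under the passive action the environment moves by a Markov kernel $K$. The machine then moves by a kernel which may depend on the new environment:
$$P((e,y),(e',y'))=K(e,e')P_{e'}(y,y').$$
The active action is an attempt at repair. It succeeds with probability $p(e)$, where $\inf_e p(e)>0$, and a success replaces $y$ by $0'$ before the transition. The active kernel is therefore
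$$Q(x,\cdot)=p(e)P((e,0'),\cdot)+\{1-p(e)\}P(x,\cdot).$$

III. An attempt in state $x$ costs $D(x)$. Each period also incurs a running cost $C$, evaluated at the state which results from the attempt, if one is made. Both $C$ and $D$ are bounded real functions on $\Omega$.

We call $(K,p)$ the *environment* and $(Y,0',(P_e),C,D)$ the *machine*, and we write $\mu_e=P_e(0',\cdot)$. The model of Glazebrook *et al.* (2006) has $|\mathcal E|=1$ and $p=1$. Restarts from a distribution are included, since $\mu_e$ is arbitrary.

In the *charge-$W$ problem* every attempt costs a further $W\in\mathbb R$. By standard discounted dynamic programming (Puterman (1994, Chapter 6)), its value function $V(\cdot,W)$ is the unique bounded solution of
$$
\begin{aligned}
V(x,W)&=U(x,W)+\min\{0,A(x,W)\},\\
U(x,W)&=C(x)+\beta PV(x,W),\\
A(x,W)&=W+D(x)-p(e)\{U(x,W)-U((e,0'),W)\}.
\end{aligned}\tag{1}
$$
Thus $U$ is the cost of being passive now and optimal afterwards, and $A$ is the extra cost of being active now. The passive action is optimal on $\Pi(W)=\{x:A(x,W)\ge0\}$.

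**Definition 1.** The machine is *indexable* if $\Pi(W_1)\subseteq\Pi(W_2)$ whenever $W_1\le W_2$. Its *Whittle index* is then $W(x)=\inf\{W:x\in\Pi(W)\}$.

Put $\phi=D/p$, and call $\tilde C=C-\phi+\beta P\phi$ the *net cost*. If $D$ depends only on $e$, then $\tilde C$ and $C$ differ by a function of $e$.

**Definition 2.** The machine is *ordered* by a partial order on $Y$ if every $P_e$ maps bounded increasing functions to increasing functions and every $\tilde C(e,\cdot)$ is increasing. Its *defect* is then
$$\varepsilon=\sup\{\mu_{e'}f-\mu_eP_{e'}f:\ K(e,e')>0,\ f:Y\to[0,1]\text{ increasing}\}\in[0,1].$$
An ordered machine with $\varepsilon=0$ is *ageing*.

Ageing means that a machine repaired one period ago is stochastically no worse than a machine repaired two periods ago. Every machine is ordered by equality, so being ordered is in itself no restriction. If $0'$ is the least element of an ordered machine, then $P_{e'}f\ge\mu_{e'}f$ for increasing $f$, and the machine is ageing.

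Call $S\subseteq\Omega$ an *upper set* if its indicator $1_S$ is increasing in $y$. Let $N^S(x)$ be the expected discounted number of attempts under the policy that is active exactly on $S$. The *marginal work* of this policy is
$$w^S(x)=1-\beta p(e)\{PN^S(x)-PN^S(e,0')\}.$$
Note that $N^S$ is the unique bounded solution of the linear equation $N^S=\beta PN^S+1_Sw^S$.

The next lemma combines two familiar arguments. One is the monotonicity of replacement rules, due to Derman (1963); see Kurt and Kharoufeh (2010) for a model with an environment. The other is differentiation with respect to the charge.

**Lemma 1.** *Suppose that the machine is ordered and that $w^S\ge\gamma\ge0$ for all upper sets $S$. Then*
$$A(x,W_2)-A(x,W_1)\ge\gamma(W_2-W_1),\qquad W_1\le W_2.\tag{2}$$
*The machine is indexable, and $W(x)$ is the least zero of $A(x,\cdot)$. If $\gamma>0$, it is the only zero.*

*Proof.* Define
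$$\Delta(e,W)=W/p(e)+U((e,0'),W).\tag{3}$$
With $\tilde U=U-\phi$ and $\tilde V=V-\phi$, equations (1) read
$$\tilde V=(1-p)\tilde U+p\min\{\tilde U,\Delta\},\qquad \tilde U=\tilde C+\beta P\tilde V,\qquad A=p(\Delta-\tilde U).\tag{4}$$
Neither $p$ nor $\Delta$ depends on $y$. Value iteration from $\tilde V=0$ therefore shows that $\tilde V$ and $\tilde U$ are increasing in $y$. Hence $S(W)=\{x:A(x,W)<0\}$ is an upper set.

The policy $S(W)$ is optimal at charge $W$. Using it at another charge $W'$ gives
$$V(\cdot,W')\le V(\cdot,W)+(W'-W)N^{S(W)}.$$
Thus $U(x,\cdot)$ has the supergradient $\beta PN^{S(W)}(x)\in[0,\beta/(1-\beta)]$ at every $W$. It is consequently concave, increasing and Lipschitz, with this derivative outside a countable set. It follows that $A(x,\cdot)$ is Lipschitz with derivative $w^{S(W)}(x)$ almost everywhere. Integration yields (2), and hence indexability.

Finally, $w^\emptyset=w^\Omega=1$. So the cost of never repairing solves (1) with $A>0$ for large $W$, and the cost of always attempting repair solves (1) with $A<0$ for large $-W$. Therefore $A(x,\cdot)$ has a least zero, and the remaining claims follow from (2). ∎

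## 3. The maintenance theorem in a Markov environment

We use two positive operators on bounded functions on $\mathcal E$:
$$R=(I-\beta K)^{-1}=\sum_{t\ge0}\beta^tK^t,\qquad Bz(e)=\beta p(e)Kz(e).$$
For $h:\mathcal E\to[0,1]$, let $n_h$ be the bounded solution of
$$n=1+\beta Kn-B(hn).\tag{5}$$
The kernel $\beta K(e,e')\{1-p(e)h(e')\}$ is nonnegative with row sums at most $\beta$. Hence the solution is unique and, with $(e_t)$ denoting the environment chain,
$$n_h(e)=\sum_{t\ge0}\beta^t\,\mathbb E_e\prod_{s<t}\{1-p(e_s)h(e_{s+1})\}\in[1,(1-\beta)^{-1}].\tag{6}$$
For $h=1_H$ we write $n_H$. This is the expected discounted number of attempts if one is made in every period until a success is followed by an environment state in $H$.

**Definition 3.** For $H\subseteq\mathcal E$, let
$$\kappa(H)=\sup_{e\in\mathcal E}\ \beta p(e)\sum_{e'\in H}K(e,e')\,n_H(e'),\qquad \kappa^*=\sup_{H\subseteq\mathcal E}\kappa(H).$$

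Call a bounded function $z$ on $\mathcal E$ *feasible* if $0\le z\le R(1-Bz)$.

**Lemma 2.** (a) *$\kappa^*=\sup\{Bz(e):e\in\mathcal E,\ z\text{ feasible}\}$.*

(b) *Suppose that $\kappa^*\le1$. If $z$ is bounded and $0\le z\le R[(1-Bz)^+]$, then $Bz\le\kappa^*$.*

*Proof.* Put $z_h=hn_h$. By (5), $R(1-Bz_h)=n_h$, so $z_h$ is feasible. Conversely, let $z$ be feasible and put $n=R(1-Bz)$. Since $Bz\le\beta Kn$, we have
$$n=1+\beta Kn-Bz\ge1.\tag{7}$$
With $h=z/n$, the function $n$ solves (5), and so $z=z_h$.

Fix $e$ and $h$. For $j\in\mathcal E$, let $h^0$ and $h^1$ be obtained by changing $h(j)$ to $0$ and to $1$. For $\lambda\in[0,1]$, consider
$$z=(1-\lambda)z_{h^0}+\lambda z_{h^1},\qquad n=R(1-Bz)=(1-\lambda)n_{h^0}+\lambda n_{h^1}.$$
The ratio $z/n$ equals $h$ away from $j$, and at $j$ it moves continuously from $0$ to $1$. For some $\lambda$ we therefore have $z=hn$, and then $z=z_h$ by uniqueness in (5). Thus $h(j)$ can be rounded to $0$ or $1$ without decreasing $Bz_h(e)$.

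Round the coordinates one after another. The resulting functions converge pointwise to an indicator $1_H$. By (6) and dominated convergence, $Bz_h(e)\le B(1_Hn_H)(e)\le\kappa^*$. This proves (a).

For (b), suppose that $c=\sup Bz>1$, and put $n=R(1-Bz/c)$. Since $1-Bz/c\ge(1-Bz)^+$, we have $n\ge z$. Hence $z/c$ is feasible, and $n\ge1$ by (7). Choose $\eta>0$ so small that $(1+\eta)/c\le1-\eta/(1-\beta)$, and let $z'=(1+\eta)z/c$. Then
$$R(1-Bz')\ge n-\frac{\eta}{1-\beta}\ge\Big(1-\frac{\eta}{1-\beta}\Big)n\ge z'.$$
So $z'$ is feasible, while $\sup Bz'=1+\eta>\kappa^*$. This contradicts (a). Therefore $Bz\le1$, the function $z$ is itself feasible, and (a) applies. ∎

The following lemma eliminates the machine from the problem. It bounds the marginal work through a function of the environment alone. The costs play no part in it.

**Lemma 3.** *Let the machine be ordered with defect at most $\varepsilon$, and let $S$ be an upper set. There is a bounded function $z$ on $\mathcal E$ such that, with $r=(1-Bz)^+$,*
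$$0\le z\le Rr,\tag{8}$$
$$z\le\beta Kz+r+\beta\varepsilon KRr.\tag{9}$$
*Moreover, if $Bz\le1$, then $w^S(e,y)\ge1-Bz(e)$ for all $(e,y)$.*

*Proof.* We do not yet know that $N^S$ is increasing in $y$. We therefore work with the largest amount of work obtainable when attempts are allowed only in $S$. This is the bounded fixed point $N$ of the $\beta$-contraction
$$TN=\begin{cases}\max\{\beta PN,\ 1+\beta QN\}&\text{on }S,\\ \beta PN&\text{off }S.\end{cases}$$
Both $P$ and $Q$ preserve monotonicity in $y$. Since $S$ is an upper set and $TN\ge\beta PN$, so does $T$. Iteration from $0$ shows that $N$ is nonnegative and increasing in $y$. Also $N\ge\beta PN$.

Define
$$\bar N(e)=\sup_yN(e,y),\qquad m(e)=\mu_eN(e,\cdot),\qquad z=\bar N-m.$$
Then $0\le z\le\bar N$, $PN(e,y)\le K\bar N(e)$, and $PN(e,0')=Km(e)$. Consequently
$$\bar N\le\max\{\beta K\bar N,\ 1+\beta pKm+\beta(1-p)K\bar N\}=\beta K\bar N+r.\tag{10}$$
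It follows that $\bar N\le Rr$, which gives (8).

The function $N(e',\cdot)$ is increasing with values in $[0,\bar N(e')]$. From $N\ge\beta PN$ and the definition of the defect,
$$m(e)\ge\beta\sum_{e'}K(e,e')\,\mu_eP_{e'}N(e',\cdot)\ge\beta K(m-\varepsilon\bar N)(e).$$
Subtracting this from (10) and using $\bar N\le Rr$ gives (9).

Finally,
$$1+\beta QN(x)-\beta PN(x)=1-\beta p(e)\{PN(x)-PN(e,0')\}\ge1-Bz(e).$$
If $Bz\le1$, the second term attains the maximum in $TN$ throughout $S$. Then $N=N^S$, and the last display is the required bound on $w^S$. ∎

To describe the index we use stopping at randomly available times, a device studied in continuous time by Dupuis and Wang (2002). Let $X_t=(e_t,y_t)$ evolve under $P$. Given its path, mark the times $t$ independently with probabilities $p(e_t)$. Let $\mathcal T$ be the set of stopping times $\tau\ge1$ of the marked process which are either marked or infinite. Write
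$$C(x,\tau)=\mathbb E_x\sum_{t<\tau}\beta^tC(X_t).$$

By (4), $U=C+\beta P[(1-p)U+p\min\{U,\phi+\Delta\}]$. This is the optimality equation for stopping at a marked time with terminal cost $\phi+\Delta$. Hence
$$U(x,W)=\inf_{\tau\in\mathcal T}\big\{C(x,\tau)+\mathbb E_x[\beta^\tau\{\phi(X_\tau)+\Delta(e_\tau,W)\}]\big\}.\tag{11}$$
Substitution of (11) into (3) gives a closed equation for $\Delta(\cdot,W)$. Since $\tau\ge1$, its right-hand side is a $\beta$-contraction on the bounded functions on $\mathcal E$, so it determines $\Delta$.

**Definition 4.** The *modulated Gittins index for passivity* in state $x=(e,y)$ is
$$G(x,W)=\inf_{\tau\in\mathcal T}\frac{C(x,\tau)-\phi(x)+\mathbb E_x[\beta^\tau\{\phi(X_\tau)+\Delta(e_\tau,W)-\Delta(e,W)\}]}{1-\mathbb E_x\beta^\tau}.$$

**Theorem 1.** (Indexability and indices.) *Fix the environment $(K,p)$ and the discount factor $\beta$.*

(a) *Every machine is indexable if and only if $\kappa^*\le1$. In that case (2) holds for every machine with $\gamma=1-\kappa^*$.*

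(b) *Every ageing machine is indexable if and only if $\kappa(\mathcal E)\le1$. In that case (2) holds for every ageing machine with $\gamma=1-\kappa(\mathcal E)$.*

(c) *In either case the Whittle index of $x=(e,y)$ is the least solution $W$ of*
$$\Delta(e,W)=G(x,W).\tag{12}$$
*The solution is unique if $\gamma>0$.*

(d) *If $|\mathcal E|=1$, then $\kappa^*<1$ for all $p$ and $\beta$. The index $G$ then does not depend on $W$, and it ranks the states exactly as the Whittle index does.*

*Proof.* We begin with sufficiency. Suppose that $\kappa^*\le1$, and order an arbitrary machine by equality. For any $S$, take $z$ from Lemma 3. By (8) and Lemma 2(b), $Bz\le\kappa^*$. Hence $w^S\ge1-\kappa^*$, and Lemma 1 applies.

Next suppose that $\kappa(\mathcal E)\le1$, that the machine is ageing, and that $S$ is an upper set. With $\varepsilon=0$, inequality (9) becomes
$$z\le\Phi z:=\max\{\beta Kz,\ 1+\beta(1-p)Kz\}.$$
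The map $\Phi$ is an order-preserving $\beta$-contraction. By (5) and the hypothesis $Bn_{\mathcal E}\le1$,
$$n_{\mathcal E}=1+\beta(1-p)Kn_{\mathcal E}\ge\beta Kn_{\mathcal E}.$$
So $n_{\mathcal E}$ is the fixed point of $\Phi$, and iteration gives $z\le n_{\mathcal E}$. Therefore $Bz\le\kappa(\mathcal E)$ and $w^S\ge1-\kappa(\mathcal E)$. Again Lemma 1 applies.

For necessity, suppose that $B(1_Hn_H)(e_0)>1$ for some $H$ and $e_0$. Let $Y=\{0',g,\dagger\}$, where the good state $g$ and the failed state $\dagger$ are absorbing under every $P_e$. Let $\mu_e$ be concentrated on $g$ if $e\in H$, and on $\dagger$ otherwise. When $H=\mathcal E$ this machine, ordered by equality, is ageing. It is thus enough, for both (a) and (b), to choose costs for which it is not indexable.

Take $L=2/\inf p$ and $d\ge0$, and set
$$C(e,y)=L\,1(y=\dagger),\qquad D(e,y)=d\,1(e=e_0).$$
At $W=1$ all costs are nonnegative, and $U=V=0$ wherever $y=g$. From (1), $A\ge1$ wherever $y\ne\dagger$. Suppressing the argument $W=1$, we also have
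$$U(e,\dagger)-U(e,0')=L+\beta\sum_{e'\in H}K(e,e')V(e',\dagger)\ge L.$$
Hence $A((e,\dagger),1)\le-1$ for $e\ne e_0$.

Put $x_0=(e_0,\dagger)$. The number $A(x_0,1)$ is continuous in $d$ and negative at $d=0$. It tends to infinity with $d$, because $0\le U\le L/(1-\beta)$. Choose $d$ so that $A(x_0,1)=0$. Then $x_0\in\Pi(1)$, and the policy $S=\mathcal E\times\{\dagger\}$ is optimal at $W=1$.

For this policy $N^S(\cdot,g)=0$, and $N^S(\cdot,\dagger)$ solves (5) with $h=1_H$. Therefore
$$w^S(x_0)=1-B(1_Hn_H)(e_0)<0.$$
Since $w^S$ is bounded, for $W$ slightly above $1$ the function $A(\cdot,1)+(W-1)w^S$ is strictly negative on $S$ and strictly positive off $S$. It follows that $V(\cdot,1)+(W-1)N^S$ solves (1) at charge $W$, with $A(x_0,W)<0$. Thus $x_0\notin\Pi(W)$, and the machine is not indexable.

For (c), write $J_\tau$ for the expression minimised in (11). Definition 4 gives
$$G(x,W)-\Delta(e,W)=\inf_{\tau\in\mathcal T}\frac{J_\tau-\phi(x)-\Delta(e,W)}{1-\mathbb E_x\beta^\tau}.$$
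The denominators lie in $[1-\beta,1]$. By (4) and (11), the infimum of the numerators is $-A(x,W)/p(e)$. So (12) holds exactly when $A(x,W)=0$, and (c) follows from Lemma 1.

In (d) we have $\kappa^*=\beta p/(1-\beta+\beta p)<1$, and the two terms involving $\Delta$ in Definition 4 cancel. By (3), $\Delta$ is strictly increasing in $W$, since $U$ is increasing in $W$. The claim about rankings now follows from (12). ∎

**Remark 1.** If $|\mathcal E|=1$ and $p=1$, then $G$ is the Gittins index for passivity of Glazebrook *et al.* (2006), and $\Delta$ is their $\Delta(0',W)$. Parts (a), (c) and (d) then give the three parts of their Theorem 2. The reduction to optimal stopping used for (c) follows their argument.

**Remark 2.** For finite $\mathcal E$ there is no need to enumerate the sets $H$. By Lemma 2(a), $\kappa^*$ is obtained from $|\mathcal E|$ linear programs, each in $|\mathcal E|$ variables. The number $\kappa(\mathcal E)$ requires one linear system. Neither calculation depends on the size of the machine.

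### 3.1. Ageing models

When the success probability is constant, an ageing machine needs no condition on the environment. For a machine with a failure state, this property characterises ageing.

**Theorem 2.** (Indexability in every environment.) (a) *If $p$ is constant, then every ageing machine is indexable for every $K$ and every $\beta$. Inequality (2) holds with $\gamma=(1-\beta)/(1-\beta+\beta p)$, and the Whittle index is the unique solution of (12).*

(b) *Let $P_e=P_0$ for all $e$, and put $\mu=P_0(0',\cdot)$. Suppose that $P_0$ preserves increasing functions for a partial order whose greatest element $\dagger$ is absorbing and satisfies $\mu(\dagger)=0$. Let $\varepsilon$ be the defect. If $\beta^2\varepsilon>1-\beta$, then there are a deterministic four-state environment with $p\equiv1$ and costs for which the machine is ordered but not indexable.*

*Proof.* For constant $p$, equation (5) gives $n_{\mathcal E}=1/(1-\beta+\beta p)$ whatever $K$ is. Hence $\kappa(\mathcal E)=\beta p/(1-\beta+\beta p)$, and (a) follows from Theorem 1.

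For (b), note that an increasing $f:Y\to[0,1]$ is an average of indicators of upper sets. So there is an upper set $F\subseteq Y$ with
$$\beta^2(\mu-\mu P_0)(F)>1-\beta.$$
Let the environment move along $0\to1\to2\to3\to3$. Set
$$C(1,y)=4\cdot1(y=\dagger),\quad C(2,y)=4\cdot1_F(y),\quad D(2,y)=-C(2,0'),\quad D(0,y)=d,$$
and let all other costs vanish. The machine is ordered, since $C$ is increasing in $y$ and $D$ depends only on $e$.

For $0<W<2$, backward induction gives $V(3,y)=0$ and $V(2,y)=W1_F(y)$. It then gives
$$V(1,\dagger)=W\{1+\beta\mu(F)\},\qquad V(1,y)=\beta WP_0(y,F)\quad(y\ne\dagger).$$
Using $\mu(\dagger)=0$, we obtain
$$A((0,\dagger),W)=d+W\{1-\beta-\beta^2(\mu-\mu P_0)(F)\}.$$
The slope is negative. Choosing $d$ so that this expression vanishes at $W=1$ shows that the machine is not indexable. ∎

If $\varepsilon>0$, the inequality in (b) holds for all $\beta$ close to 1. A machine of this kind is therefore indexable for all increasing net costs, all environments with constant $p$, and all discount factors, precisely when it is ageing.

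### 3.2. Nearly ageing models

We now take $p\equiv1$. Say that $K$ has *memory at most* $\delta\in[0,1)$ if it has a stationary distribution $\pi$ with $K(e,\cdot)\ge(1-\delta)\pi$ for all $e$. By convention, every $K$ has memory at most $1$.

**Theorem 3.** (Sharp trade-off between memory and defect.) *Let $p\equiv1$ and $\delta,\varepsilon\in[0,1]$. Every ordered machine of defect at most $\varepsilon$ is indexable in every environment of memory at most $\delta$ if and only if*
$$\beta^2\delta\varepsilon\le(1-\beta)(1-\beta\delta).\tag{13}$$
*The Whittle index is then the least solution of (12), and the only solution if (13) is strict.*

*Proof.* Put $\gamma=(1-\beta)(1-\beta\delta)-\beta^2\delta\varepsilon$, and first suppose that $\gamma>0$. Given an upper set $S$, take $z$ and $r$ from Lemma 3. Let
$$c=\max\{1,\sup Bz\},\qquad z_1=z/c,\qquad r_1=1-Bz_1.$$
Since $r_1\ge r\ge0$ and $c\ge1$, inequalities (8) and (9) hold for the pair $(z_1,r_1)$.

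Put $n=Rr_1$, $M=\sup n$, $m=n-z_1$, and $\psi=(I-\beta K)m$. Then (8) gives $0\le m\le n$, and (9) gives $\psi\ge-\beta\varepsilon M$. As $B=\beta K$, we also have
$$n=1+\beta Km,\qquad r_1=(I-\beta K)n=1-\beta+\beta K\psi.$$
In particular, $M\ge1$.

Each row of $K$ is $(1-\delta)\pi$ plus a nonnegative measure of mass $\delta$. (The terms involving $\pi$ are absent if $\delta=1$.) Stationarity gives $\pi\psi=(1-\beta)\pi m$. Hence
$$M\le1+\beta(1-\delta)\pi m+\beta\delta M$$
and
$$r_1\ge(1-\beta)\{1+\beta(1-\delta)\pi m\}-\beta^2\delta\varepsilon M\ge\gamma M\ge\gamma.$$
Thus $\sup Bz_1\le1-\gamma<1$, which forces $c=1$. Lemma 3 now yields $w^S\ge\gamma$.

If $\gamma=0$, then (13) is strict at every smaller discount factor. The bound just proved does not involve the costs, and $w^S$ is continuous in $\beta$, so $w^S\ge0$. In both cases Lemma 1 and the proof of Theorem 1(c) give indexability and the index.

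Now suppose that $\gamma<0$. Let $\mathcal E=\{0,1,*\}$, with
$$K(0,1)=\delta,\qquad K(0,*)=1-\delta,\qquad K(1,*)=K(*,*)=1.$$
This environment has memory at most $\delta$. Let $Y=\{0',u,g,\dagger\}$, ordered by equality. In every environment state, $0'$ moves to $u$; the state $u$ moves to $g$ with probability $\varepsilon$ and otherwise stays; and $g$ and $\dagger$ are absorbing. The defect is $\varepsilon$.

Put $L=2/(1-\beta)$. Let $C=L$ at $(*,u)$ and wherever $y=\dagger$, and let $C=0$ elsewhere. Let $D=d\,1(e=0)$. For $0<W<2$, write $v=W/(1-\beta)<L$. Equations (1) give
$$V(*,g)=0,\qquad V(*,u)=V(*,\dagger)=V(1,\dagger)=v,\qquad V(1,u)=\beta(1-\varepsilon)v.$$
Therefore
$$A((0,\dagger),W)=W+d-L-\beta v+\beta(1-\delta)v+\beta^2\delta(1-\varepsilon)v=d-L+\gamma v.$$
This is strictly decreasing in $W$. With $d$ chosen to make it vanish at $W=1$, the machine is not indexable. ∎

Inequality (13) holds for every $\beta$ when $\delta=0$, which is the known restart case, and when $\varepsilon=0$. At $\delta=\varepsilon=1$ it reduces to the familiar bound $\beta\le\frac12$.

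### 3.3. Examples

#### 3.3.1. *Special case 1: finite irreducible environments.*

Let $\pi$ be the stationary distribution of $K$, and define
$$q(e')=\sum_e\pi(e)p(e)K(e,e'),\qquad\Lambda=\max_{e,e'}\frac{p(e)K(e,e')}{q(e')}.$$

**Corollary 1.** (a) *We have $\kappa^*\le\beta\Lambda$, and $\kappa^*\to\Lambda$ as $\beta\uparrow1$.*

(b) *Every machine is indexable at every discount factor if and only if $p$ is constant and the rows of $K$ are identical.*

(c) *Every ageing machine is indexable at every discount factor if and only if $p$ is constant.*

*Proof.* Applying $\pi$ to (5) gives a discounted form of the return-time identity of Kac (1947):
$$\beta\sum_{e'\in H}q(e')n_H(e')=1-(1-\beta)\pi n_H.\tag{14}$$
The right-hand side is at most $\beta$, so $\kappa(H)\le\beta\Lambda$. For nonempty $H$, irreducibility and (6) show that $n_H$ has a finite limit as $\beta\uparrow1$. Taking $H=\{j\}$ in (14), we find that $n_{\{j\}}(j)\to1/q(j)$. Hence $\kappa(\{j\})\to\max_ep(e)K(e,j)/q(j)$, which proves (a).

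By (a) and Theorem 1, all machines are indexable for all $\beta$ exactly when $\Lambda\le1$. Since $q$ is an average of the rows $p(e)K(e,\cdot)$ with positive weights, this happens exactly when those rows coincide. This proves (b).

In (c), sufficiency is Theorem 2(a). Conversely, suppose that $\kappa(\mathcal E)\le1$ for all $\beta$, and let $n=\lim_{\beta\uparrow1}n_{\mathcal E}$. Then $n-Kn=1-pKn\ge0$. A superharmonic function of a finite irreducible chain is constant. Hence $pn=1$, and $p$ is constant. ∎

For instance, let $p\equiv1$ and let the environment switch between two states with probability $s\le\frac12$ per period. Then $\kappa(\mathcal E)=\beta$, and each singleton $H$ has
$$\kappa(H)=\frac{\beta(1-s)(1-\beta+2\beta s)}{1-\beta+\beta s}.$$
All machines are thus indexable if and only if $\beta s\le(1-\beta+\beta s)(1-\beta+2\beta s)$. At $\beta=0.95$ this fails for $s$ between approximately $0.0031$ and $0.444$. Ageing machines are indexable for every $s$.

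#### 3.3.2. *Special case 2: time-varying data and finite horizons.*

Let $p$ be constant and let the environment contain a clock. By Theorem 2(a), an ordered machine with least element $0'$ is indexable however its costs and its wear law vary with time. The order may be partial, as it is for a machine with several components.

A finite horizon is obtained by sending the clock to an absorbing state with no costs. The value there does not depend on $y$, so it cancels from $A$ at earlier times. The finite-horizon function $A$ is continuous in $\beta$ up to $\beta=1$. Letting $\beta\uparrow1$ in (2) shows that the undiscounted finite-horizon problem is indexable as well.

#### 3.3.3. *Special case 3: age of information.*

A transmitter stores its newest packet, of age $a_t$, and each transmission succeeds with constant probability $p$. The receiver's information has age $a_t+y_t$ and costs $f(a_t+y_t)$, where $f$ is bounded and increasing. A success sets $y_t$ to $0$. The gap then grows by $\sigma_{t+1}=a_t+1-a_{t+1}\ge0$.

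Let the packet arrivals be generated by any countable Markov chain. Take as environment the state of that chain together with $(a_t,\sigma_t)$. The resulting machine is ordered with least element $0$, so Theorem 2(a) gives indexability at every discount factor.

Tripathi and Modiano (2019) treated packets generated at will, and Niño-Mora (2023b) treated random arrivals without a buffer. For Bernoulli arrivals with a buffer, Sun *et al.* (2019) left average-cost indexability unproved when $p<1$. Tang *et al.* (2021) later reported an index and its indexability for a model with stochastic arrivals and unreliable channels. Our statement concerns discounted costs, and it allows arbitrarily correlated Markov arrivals. Since (2) survives pointwise limits, any vanishing-discount limit of $A$ is also increasing in $W$.
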